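# Recursion through Time in DatalogMTL – A Dichotomy for Rule Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine which rule structures of DatalogMTL guarantee eventually constant models. Unless P = NP, they are exactly the structures that guarantee tractable fact entailment. We work over the rational timeline, in a normal form to which every program can be converted. First, we introduce *drift-free* programs, which can be recognized in polynomial time and may use nonlinear recursion into both the past and the future. Then, we prove that the minimum model of a fixed drift-free program consists of polynomially many facts and can be computed in polynomial time. Every other program has a variant, obtained by changing arguments and adding extensional body atoms, with superpolynomial periods and coNP-hard entailment of interval facts. Finally, we classify all sets of normal-form operators: their data complexity is either in P or PSPACE-complete.

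## 1 Introduction

Many applications need recursive queries over data that is valid during intervals of time. DatalogMTL [2] supports such queries by adding metric temporal operators to Datalog. For instance, $\Diamond^-_{[a,b]}A$ says that $A$ held at some point between $a$ and $b$ time units ago, and $\boxminus_{[a,b]}A$ says that it held at all such points.

**Challenge.** Recursion through these operators can continue forever, and it raises the data complexity from P to PSPACE [9]. Bellomarini, Nissl and Sallinger [1] proposed to compute a finite representation of the model once and to answer queries from it. They distinguished finite, eventually constant and eventually periodic models, and gave sufficient conditions for the first two kinds. The border between the last two is delicate.

*Example 1.* Consider three programs, each with a single rule:

$$\Diamond^-_{[3,7]}A(x)\wedge R(y,x)\to A(y) \tag{1}$$

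$$\boxminus_{[3,7]}A(x)\wedge R(y,x)\to A(y) \tag{2}$$

$$\Diamond^-_{[0,3]}A(x)\wedge\Diamond^+_{[0,7]}A(y)\wedge R(z,x,y)\to A(z) \tag{3}$$

Rules (1) and (2) are linear and propagate forward only. Rule (3) is nonlinear and propagates in both directions. Yet we will see that (1) and (3) always have eventually constant models of polynomial size, whereas (2) has periodic models and is PSPACE-complete in data complexity.

**Solution.** We follow the two endpoints of an interval separately. A cycle of rules moves the left endpoint $l$ by some amount $\alpha$ and the right endpoint $r$ by some amount $\beta$. We ask for a reference point $(1-\lambda)l+\lambda r$ that no cycle moves into the future, and for one that no cycle moves into the past. A program is *drift-free* if each recursive component has such points, with $\lambda$ in a suitable range.

For programs in the normal form of Section 2, our main contributions are:

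- We give an **exact structural criterion for eventually constant models**. A program is drift-free if and only if all its *variants* have eventually constant models on all databases. A variant may change the arguments of atoms and add extensional body atoms. The criterion can be checked in polynomial time.
- We show that **drift-free programs have the complexity of plain Datalog**. For a fixed program, the whole model can be computed in polynomial time, even with binary timestamps and with facts that hold forever.
- We prove a **matching lower bound**. Every other program has a variant with superpolynomial periods and coNP-hard entailment of interval facts. If a component that violates the criterion is nonlinear or has a cycle that shortens intervals, the variant is PSPACE-complete, already for punctual facts.
- We derive a **P versus PSPACE dichotomy for sets of operators**. There are exactly four maximal sets on the polynomial side.

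The dichotomy concerns rule structures. An individual program that is not drift-free may still be easy because of the way it uses its arguments.

**Organization.** Section 2 fixes the notation. Section 3 defines drift-free programs and states the dichotomy. Section 4 studies the models on both sides of it, and Section 5 gives the algorithm. Section 6 discusses related work and Section 7 concludes. The proofs are in the appendix.

## 2 Preliminaries

We use the continuous semantics over $\mathbb Q$ [2, 9]. An *interval* is a nonempty convex subset $I$ of $\mathbb Q$. Its *endpoints* are $l_I=\inf I$ and $r_I=\sup I$. In programs and databases, endpoints are infinite or are rationals written in binary.

**Syntax of DatalogMTL.** A *literal* is an atom or an expression

$$\Diamond^-_\varrho A,\quad \boxminus_\varrho A,\quad A\,\mathcal S_\varrho\,B,\quad \Diamond^+_\varrho A,\quad \boxplus_\varrho A,\quad A\,\mathcal U_\varrho\,B,$$

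where $A,B$ are function-free atoms and $\varrho\subseteq[0,\infty)$ is an interval. The first three operators are *past* operators and the others are *future* operators. A rule is in *normal form* if its head is an atom, its body is a conjunction of literals, and the interval of every $\mathcal S$ and $\mathcal U$ is bounded and excludes $0$. Boxes and diamonds may have arbitrary intervals. From now on, a *program* is a finite set of rules in normal form.

Every DatalogMTL program in the sense of [1] can be converted to this form:

- Nested operators and boxes in heads are removed as in [2], and $\top$ becomes an atom that the database makes true everywhere.
- If $0\in\varrho$, a rule $A\,\mathcal S_\varrho\,B\to H$ is split into $B\to H$ and, unless $\varrho=[0,0]$, the rule for $\varrho\setminus\{0\}$.
- A remaining rule $A\,\mathcal S_{\langle a,\infty)}B\to H$ becomes $A\,\mathcal S_{\langle a,a+1]}B\to Z$, $\;Z\wedge A\to Y$, $\;A\,\mathcal S_{(0,1]}Y\to Z$ and $Z\to H$. The fresh atoms $Y,Z$ carry all variables of the rule.

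The operator $\mathcal U$ is treated symmetrically. A *database* $D$ is a finite set of *facts* $A@\varrho$, where $A$ is a ground atom over any predicate and $\varrho$ is any interval, possibly unbounded. A fact is *punctual* if $\varrho$ is a single point. Rules are grounded over the constants of the program and the database.

**Semantics of DatalogMTL.** An *interpretation* $M$ assigns a set $M(A)\subseteq\mathbb Q$ to each ground atom $A$. Its *state* $M[t]$ is the set of atoms true at $t$. At time $t$,

- $\Diamond^-_\varrho A$ holds if $A$ holds at some $s$ with $t-s\in\varrho$;
- $\boxminus_\varrho A$ holds if $A$ holds at all such $s$;
- $A\,\mathcal S_\varrho\,B$ holds if $B$ holds at some such $s$ and $A$ holds throughout $(s,t)$.

The future operators are the mirror images. All literals are monotone, so there is a least model $\Pi(X)$ of a program $\Pi$ containing a given interpretation $X$. We view databases as interpretations and call $\Pi(D)$ the *minimum model*. *Fact entailment* asks whether $\Pi(D)$ contains a given fact $A@\varrho$. For data complexity, $\Pi$ is fixed, and the database and the fact form the input.

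An interpretation is *constant* on an interval if its state does not change there. It is *eventually constant* if it is constant on $(-\infty,-T)$ and on $(T,\infty)$ for some $T$. A *breakpoint* is a real number with no neighbourhood on which the interpretation is constant.

Let $E$ consist of $0$ and the finite endpoints in $D$. Let $q$ be a common denominator of the finite bounds in $\Pi$. We use the following known property.

**Lemma 1 (cf. [9]).** *Every breakpoint of $\Pi(D)$ lies in $E+\frac1q\mathbb Z$.*

**Dependency graph.** The nodes of the graph are the predicates. Every occurrence of $P$ in the body of a rule with head predicate $Q$ contributes an edge from $P$ to $Q$, with one exception: *occurrences under an unbounded operator contribute no edge*. Each edge has a label $(\alpha,\beta)$. If $\varrho$ has endpoints $a\le b$, the labels are as follows.

| Literal | Label of $A$ | Label of $B$ |
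|---|---|---|
| $A$ | $(0,0)$ | |
| $\Diamond^-_\varrho A$ | $(a,b)$ | |
| $\boxminus_\varrho A$ | $(b,a)$ | |
| $A\,\mathcal S_\varrho\,B$ | $(a,0)$ | $(a,b)$ |
| $\Diamond^+_\varrho A$ | $(-b,-a)$ | |
| $\boxplus_\varrho A$ | $(-a,-b)$ | |
| $A\,\mathcal U_\varrho\,B$ | $(0,-a)$ | $(-b,-a)$ |

**Lemma 2.** *Consider a ground rule without unbounded operators, whose body has the atom occurrences $A_1,\dots,A_k$ with labels $(\alpha_i,\beta_i)$. In any interpretation $J$, the set where the body holds is a union of intervals $K$, each of which satisfies*

$$l_K=\max_i\,(l_{I_i}+\alpha_i),\qquad r_K=\min_i\,(r_{I_i}+\beta_i)$$

*for some maximal intervals $I_i$ of $J(A_i)$. If every $J(A_i)$ is an interval, this set is empty or is a single such $K$.*

The *weight* of a walk is the sum of its labels. A weight $(\alpha,\beta)$ is *growing* if $\alpha<\beta$ and *shrinking* if $\alpha>\beta$. A *component* is a strongly connected component of the graph. It is *linear* if no rule contributes two edges inside it.

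## 3 Drift-Free Programs

In this section, we define our criterion and state the main result.

**Definition 1.** Let $C$ be a component.

- A *forward pivot* of $C$ is a number $\lambda\le1$ such that $(1-\lambda)\alpha+\lambda\beta\le0$ for the weight $(\alpha,\beta)$ of every cycle in $C$.
- A *backward pivot* of $C$ is a number $\mu\ge0$ such that $(1-\mu)\alpha+\mu\beta\ge0$ for every such weight.

If $C$ is nonlinear, pivots must moreover lie in $[0,1]$. A program is *drift-free* if every component has a forward and a backward pivot.

The ranges come from the two ways of combining intervals. If $\lambda\le 1$, merging two intervals cannot put the point $(1-\lambda)l+\lambda r$ to the right of both original points. If $\lambda\ge0$, intersecting them cannot do so either.

Reversing time turns a label $(\alpha,\beta)$ into $(-\beta,-\alpha)$, and a backward pivot $\mu$ into the forward pivot $1-\mu$. Hence every statement about forward pivots has a mirror image.

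*Example 2.* Rule (1) has a cycle of weight $(3,7)$ and the pivots $\lambda=-3/4$ and $\mu=0$. Rule (2) has a cycle of weight $(7,3)$, which would require $\lambda\ge7/4$, so it is not drift-free. Rule (3) has cycles of weights $(0,3)$ and $(-7,0)$, and the pivots $\lambda=0$ and $\mu=1$. A component with cycles of weights $(-1,1)$ and $(1,-1)$ widens and narrows intervals around their midpoints. Its only possible pivots are $\lambda=\mu=1/2$.

Like the criteria of [1], ours ignores the arguments of atoms. To say that it is best possible, we let the arguments vary.

**Definition 2.** A program is a *variant* of $\Pi$ if each of its rules arises from a rule of $\Pi$ by replacing the argument tuples of the atoms and adding body atoms over predicates that do not occur in $\Pi$. Arities may change.

**Proposition 1.** *Drift-freeness is decidable in polynomial time, and pivots that exist can be chosen as rationals of polynomial size. If every component of $\Pi$ has a forward (backward) pivot, the same holds for every variant of $\Pi$.*

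**Theorem 1 (Dichotomy).** *Let $\Pi$ be a program in normal form.*

1. *If $\Pi$ is drift-free, then for every fixed variant $\Pi'$, including $\Pi$ itself, and every database $D$, the model $\Pi'(D)$ is eventually constant. It consists of polynomially many facts and can be computed in time polynomial in the size of $D$.*
2. *Otherwise, $\Pi$ has a variant $\Pi^*$ with minimum models that are not eventually constant and with coNP-hard fact entailment in data complexity. If some component lacking a forward or a backward pivot is nonlinear or has a shrinking cycle, then fact entailment for $\Pi^*$ is PSPACE-complete, already for punctual facts.*

Consider any class of programs that is closed under variants. If its minimum models are always eventually constant, it contains only drift-free programs. Unless P = NP, the same holds if its programs have tractable fact entailment.

The programs over a given set of operators form such a class. Here an operator includes its interval. Call a box or diamond *neutral* if its interval is unbounded or is $[0,0]$.

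**Corollary 1.** *Let $O$ be a set of operators admitted by the normal form. Suppose that*

- *every non-neutral operator in $O$ has lower bound $0$,*
- *the non-neutral past operators in $O$ are all boxes or all non-boxes, and*
- *the non-neutral future operators in $O$ are all boxes or all non-boxes.*

*Then every program over $O$ is drift-free and has fact entailment in P in data complexity. Otherwise, some program over $O$ has PSPACE-complete fact entailment in data complexity.*

## 4 Constant and Periodic Models

In this section, we study the minimum models on the two sides of the dichotomy.

### 4.1 Models of Drift-Free Programs

Fix $\Pi$ and $D$. In the grounding of $\Pi$, replace every literal that has an unbounded operator by a fresh atom, and call the result $\Gamma$. Let $\Gamma_C$ consist of the rules of $\Gamma$ with head predicate in the component $C$. Let $N\ge1$ bound the number of ground atoms, including the fresh ones. For fixed $\Pi$, we can take $N$ polynomial in the size of $D$. Constants hidden in $O(\cdot)$ depend only on $\Pi$.

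Choose rational pivots where they exist. For a forward pivot $\lambda$ of $C$, put $\varphi(x,y)=(1-\lambda)x+\lambda y$. For $Q\in C$, let $\pi(Q)$ be the largest value of $\varphi$ on the weight of a possibly empty walk in $C$ that ends in $Q$. No cycle has a positive value, so $\pi(Q)$ is finite and nonnegative. Moreover,

$$\pi(P)+\varphi(\alpha,\beta)\le\pi(Q)\quad\text{for every edge from $P$ to $Q$ in $C$ with label }(\alpha,\beta). \tag{4}$$

Let $W\ge1$ be an integer greater than all finite bounds in $\Pi$ and all these values $\pi(Q)$, in both directions of time. A closed interval of length $4W$ with rational endpoints is *calm* for an interpretation if the interpretation is constant on it.

We need three lemmas. The first holds without pivots. It says that a change in a least model cannot be isolated from all changes in the input.

**Lemma 3.** *Let $\Delta$ be a ground program whose finite bounds are less than $W$, and let $M=\Delta(X)$. If $X$ is constant on $[x,y]$, and $[x,y]$ begins and ends with intervals that are calm for $M$, then $M$ is constant on $[x,y]$.*

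The second lemma is where the pivot is used. No interval of the model can start long after the last interval of the input has started.

**Lemma 4.** *There is an integer $L_1=O(N)$ with the following property. Let $C$ have a forward pivot, let $\theta\in\mathbb Q$, and let $\sigma\in\mathbb Q\cup\{\infty\}$ satisfy $\sigma\ge\theta+L_1$. If $X$ is constant on $(\theta,\sigma)$ and empty from $\sigma$ on, then every maximal interval of every atom in $\Gamma_C(X)$ has left endpoint less than $\theta+L_1$.*

The third lemma treats the stretch between two timestamps. Such a stretch may be exponentially long, and facts may enter it from both sides.

**Lemma 5.** *There is an integer $L_3=O(N^2)$ with the following property. Let $C$ have both pivots, and let $e<e'$ be rational or infinite, but not both infinite. If $X$ is constant on $(e,e')$, then $\Gamma_C(X)$ is constant on $(e+L_3,e'-L_3)$. For $e'=\infty$, a forward pivot suffices.*

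**Theorem 2.** *If every component of $\Pi$ has a forward pivot, then $\Pi(D)$ is constant on some interval $(T,\infty)$. If $\Pi$ is drift-free, then every breakpoint of $\Pi(D)$ is within distance $L=O(N^3)$ of a point of $E$.*

The bound $L$ does not depend on the values of the timestamps. The proofs give explicit formulas for it.

### 4.2 Models of Programs with Drift

We now define the variant $\Pi^*$. All predicates of $\Pi$ become unary. In a rule $r$ with $k$ atom occurrences in its body, these occurrences get distinct variables $x_1,\dots,x_k$. The head gets a further variable $x_0$, and a fresh atom $R_r(x_0,\dots,x_k)$ is added to the body.

Our databases contain $R_r$-facts only with the interval $(-\infty,\infty)$. They can therefore select any finite set of ground instances of the rules. They also contain $P(\mathbf 1)@(-\infty,\infty)$ for every predicate $P$ of $\Pi$, where $\mathbf 1$ is a reserved constant.

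A *gadget at $P$* is a finite acyclic set of selected instances with an input atom $P(c)$, which is not a head, and a different output atom $P(c')$, which occurs in no body. Its other constants, except $\mathbf 1$, are private to it, and it applies unbounded operators only to atoms over $\mathbf 1$. A gadget maps each set of time points for its input to a set of time points for its output.

A gadget *realizes* $(\alpha,\beta)$ if it maps $\emptyset$ to $\emptyset$, and maps every sufficiently long bounded interval with endpoints $l,r$ to an interval with endpoints $l+\alpha,r+\beta$.

**Lemma 6.** *If $C$ has no forward pivot, then a gadget at some $P\in C$ realizes $(p,p)$ for some $p>0$.*

The program need not have a cycle of weight $(p,p)$. For rule (2), the union of one application and three applications realizes $(7,9)$. Using this gadget twice and the rule once more realizes $(21,21)$. Once intervals can be moved without changing their length, periodic models follow.

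**Theorem 3.** *Suppose that some component of $\Pi$ has no forward pivot. For every $k\ge1$ there is a database $D_k$, of size polynomial in $k$, such that $\Pi^*(D_k)$ is constant on no interval $(T,\infty)$, and every pattern that repeats in it towards the future contains at least $2^{k-1}$ maximal intervals. Moreover, fact entailment for $\Pi^*$ is coNP-hard in data complexity.*

Thus, even a representation that lists one repeating pattern explicitly has superpolynomial size. If intervals can also be shortened, the program can compute conjunctions of the moving intervals.

**Theorem 4.** *Suppose that some component without a forward pivot is nonlinear or has a shrinking cycle. Then fact entailment for $\Pi^*$ is PSPACE-complete in data complexity, already for punctual facts.*

## 5 Reasoning Algorithm

By Lemma 1 and Theorem 2, all breakpoints of the minimum model of a drift-free program lie in a small set that is known in advance. Algorithm 1 cuts the timeline at these points. Whenever it derives an atom somewhere in a cell, it adds the atom on the whole cell. This crosses long or infinite stretches in one step and loses no precision.

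**Algorithm 1.** *Input:* a drift-free program $\Pi$ and a database $D$. *Output:* $\Pi(D)$.

1. Compute pivots and the bound $L$ of Theorem 2.
2. Let $S$ be the set of points of $E+\frac1q\mathbb Z$ within distance $L$ of $E$.
3. Let the *cells* be the points of $S$ and the maximal intervals of $\mathbb Q\setminus S$.
4. Set $J\gets D$.
5. While there are a ground rule with head $A$ and a cell $K\not\subseteq J(A)$ such that the body holds in $J$ at some point of $K$, add $A@K$ to $J$.
6. Return $J$, with adjacent facts merged.

**Theorem 5.** *For drift-free $\Pi$, Algorithm 1 returns $\Pi(D)$. It runs in polynomial time for fixed $\Pi$ and in exponential time in general. Fact entailment for drift-free programs is P-complete in data complexity and EXPTIME-complete in combined complexity.*

*Example 3.* Take the fact $A@[0,1]$ and the rule $\Diamond^-_{[3,4]}A\to A$, with pivots $\lambda=-3$ and $\mu=0$. The rule derives $[3,5]$, $[6,9]$, $[9,13]$, and so on. When a derived interval reaches the last cell, that unbounded cell is added. The output is $A@[0,1]$, $A@[3,5]$ and $A@[6,\infty)$.

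## 6 Related Work

The closest work is [1], from which we take the question of when models become constant. For forward propagating programs, it gives sufficient conditions based on linear diamond recursion, on diamonds with lower bound $0$, and on union-free box recursion. The first two correspond to a negative pivot and to the pivot $0$. Its Propositions 2–4 build periodic models from non-punctual operators by intersection, union and composition. Lemma 6 uses these three operations and shows that they succeed whenever a pivot is missing. Rule (2) is union-free, so Theorem 3 of [1] does not hold for arbitrary programs with variables: grounding can introduce unions.

DatalogMTL is EXPSPACE-complete in combined complexity [2] and PSPACE-complete in data complexity [9]. Known tractable classes include the nonrecursive programs [2] and the MTL-acyclic programs [11], whose recursion has no net movement in time. For both, materialisation terminates. Example 3 shows that it need not terminate for drift-free programs.

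Wałęga et al. [10] show that consistency is NL-complete in data complexity for linear programs that use only $\Diamond^-$. Such programs may have drift. This does not conflict with Theorem 3, which asks whether an atom holds throughout a long interval. The same work proves PSPACE-hardness for core programs, and the idea of replacing conjunction by a union followed by a box, which we use for Theorem 4, goes back to it. Restrictions on operator intervals have also been studied under the event-based semantics [7], where no new time points are derived.

Periodic representations originate with Chomicki and Imieliński [4], and Chomicki [3] connected short periods with tractability over discrete time. For bounded DatalogMTL, the saturation algorithm of [12] computes a periodic representation, and later reasoners build on it [13]. Theorems 1 and 3 identify the rule structures that guarantee small explicit representations on all databases, including unbounded ones.

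Following the two ends of an interval separately is reminiscent of Gal'perin's analysis of monotone cellular automata [6]. The encoding of assignments by residues in the proof of Theorem 3 is due to Stockmeyer and Meyer [8].

## 7 Conclusion

For programs in normal form, one condition on the dependency graph decides whether a rule structure guarantees eventually constant models, small explicit representations and, unless P = NP, tractable fact entailment. One case on the hard side remains to be refined. If all components that lack a pivot are linear and have no shrinking cycle, we have placed fact entailment only between coNP and PSPACE, and we have not classified the entailment of punctual facts.

## A Proofs

### A.1 Proofs for Section 2

**Proof of Lemma 1.** Let $G=E+\frac1q\mathbb Z$. Consider an increasing bijection $h$ of $\mathbb Q$ that fixes $G$ pointwise and commutes with adding $1/q$. It preserves $D$ and every condition $t-s\in\varrho$ occurring in $\Pi$, so it preserves $\Pi(D)$. Any two rationals strictly between the same consecutive points of $G$ are related by such a bijection, which can be chosen piecewise linear. Hence they have the same state. ∎

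**Proof of Lemma 2.** For each of its atom occurrences, a true literal is witnessed by a point or an interval on which that atom holds. This witness lies in one maximal interval. Hence the body holds at $t$ if and only if it holds there with each occurrence $A_i$ interpreted by some maximal interval $I_i$. Fix such intervals.

The literal $\Diamond^-_\varrho A$ holds on $I+\varrho$, which has endpoints $l_I+a$ and $r_I+b$. The literal $\boxminus_\varrho A$ holds on $\{t: t-\varrho\subseteq I\}$. If this set is nonempty, it is an interval with endpoints $l_I+b$ and $r_I+a$.

Let $A$ and $B$ hold on $I$ and $I'$. Since $0\notin\varrho$, the literal $A\,\mathcal S_\varrho\,B$ holds on

$$\big((I'\cap[l_I,\infty))+\varrho\big)\cap(-\infty,r_I].$$

If nonempty, this is an interval with endpoints $\max(l_I+a,\,l_{I'}+a)$ and $\min(r_I,\,r_{I'}+b)$.

The future operators are symmetric. Finally, a nonempty intersection of finitely many intervals has the largest of their left endpoints and the smallest of their right endpoints. ∎

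### A.2 Proofs for Section 3

**Proof of Proposition 1.** A weighted graph has no positive cycle if and only if it has a potential as in (4). So $C$ has a forward pivot if and only if the inequalities

$$\pi(P)+\alpha+\lambda(\beta-\alpha)\le\pi(Q),$$

one for each edge in $C$, have a solution with $\lambda$ in the required range. This is a linear program in $\lambda$ and the values $\pi(P)$, which gives the first statement.

In a variant, the added predicates have no incoming edges. Every other component $C'$ lies inside a component $C$ of $\Pi$, and its cycles correspond to closed walks of $C$ with the same weights. If $C'$ is nonlinear, so is $C$. Hence the pivots of $C$ are pivots of $C'$. ∎

**Proof of Theorem 1.** Part 1 follows from Proposition 1 and Theorems 2 and 5. Part 2 follows from Theorems 3 and 4 and their mirror images. ∎

**Proof of Corollary 1.** Neutral operators contribute no edge or an edge with label $(0,0)$. Future operators have nonpositive labels, so they satisfy the forward inequality for every $\lambda\in[0,1]$. A past non-box with lower bound $0$ has labels with $\alpha=0$, which allow $\lambda=0$. A past box with lower bound $0$ has $\beta=0$, which allows $\lambda=1$. Under the three conditions, every component thus has a forward pivot and, by symmetry, a backward pivot.

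Suppose that a condition fails. Up to symmetry, there are two cases.

- $O$ contains a bounded past operator with positive lower bound. It has a label with two positive coordinates.
- $O$ contains two past operators that have labels $(b,0)$ and $(0,b')$ with $b,b'>0$.

In both cases no $\lambda\in[0,1]$ satisfies the forward inequality for these labels. Take a nullary predicate $P$, the rule $P\wedge P\to P$, and for each of these operators a rule with head $P$ that applies the operator to $P$. The only component is nonlinear and has no forward pivot. Theorem 4 applies, and the variant uses no further operators. ∎

### A.3 Proofs for Section 4.1

**Proof of Lemma 3.** If the two calm intervals meet, there is nothing to prove. Otherwise, let $u=x+2W$ and $v=y-2W$ be their midpoints. Fix a rational $\varepsilon$ with $|\varepsilon|\le W$. Put $h(t)=t+\varepsilon$ for $t\in[u,v]$ and $h(t)=t$ elsewhere, and define $M'[t]=M[h(t)]$. Thus $M'$ lengthens one calm interval and shortens the other. By calmness,

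$$M'[t]=M[t]\ \text{ for } t\le u+W\text{ and for }t\ge v-W,$$

$$M'[t]=M[t+\varepsilon]\ \text{ for } u-W\le t\le v+W.$$

These equations give $M'[t+s]=M[h(t)+s]$ for all $t$ and all $|s|\le W$.

They also show that $M'$ takes the same set of states on $(-\infty,t-W]$ as $M$ does on $(-\infty,h(t)-W]$. Here we use that the points $u\pm W$ and $u\pm W+\varepsilon$ lie in one calm interval, and likewise for $v$. The same holds for $[t+W,\infty)$ and $[h(t)+W,\infty)$.

Consequently every atom and every literal, including an unbounded box or diamond, has the same truth value in $M'$ at $t$ as in $M$ at $h(t)$. So $M'$ is a model of $\Delta$. It contains $X$, because $X[h(t)]=X[t]$. Minimality gives $M\subseteq M'$, that is, $M[t]\subseteq M[t+\varepsilon]$ for all $t\in[u,v]$.

This holds for both signs of $\varepsilon$. Hence any two points of $[u,v]$ at distance at most $W$ have the same state. So $M$ is constant on $[u,v]$, and therefore on $[x,y]$. ∎

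**Proof of Lemma 4.** Let $M=\Gamma_C(X)$. Call an atom *inner* if its predicate is in $C$, and *outer* otherwise. On outer atoms, $M$ agrees with $X$. Every maximal interval $I$ of $X$ has $l_I\le\theta$, and has $r_I\le\theta$ or $r_I=\sigma$.

We will define *good* intervals of inner atoms, all of which start early. Let $M'$ agree with $X$ on outer atoms, and assign to each inner atom $A$ the union of the good intervals contained in $M(A)$. We will show that the maximal intervals of inner atoms in $M'$ are good, and that $M'$ is a model of $\Gamma_C$ containing $X$. Then $M=M'$, and the lemma follows.

**Claim I.** *For every rational $z$ there is $c\in[z-(N+2)W,\,z-2W]$ with the following property. If $K\subseteq M(A)$ is an interval with $l_K\le c+W$ and $r_K>z$, then the maximal interval of $M(A)$ containing $K$ has left endpoint at most $c$.*

Each atom has at most one maximal interval containing $z$. So one of the $N+1$ disjoint windows $(c,c+W]$, with $c=z-jW$ and $2\le j\le N+2$, contains the left endpoint of no such interval. The interval $K$ contains $z$, which proves the claim.

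**Claim II.** *The lemma holds for $0\le\lambda\le1$ whenever $L_1\ge(N+4)W$.*

Apply Claim I with $z=\theta+(N+2)W$, so that $c\ge\theta$. For an interval $I$ with finite left endpoint, write $\varphi(I)=\varphi(l_I,r_I)$, where $0\cdot\infty=0$. An interval $I$ of an inner atom with predicate $P$ is good if

$$l_I\le c\quad\text{or}\quad\varphi(I)\le z+\pi(P).$$

Since $l_I\le\varphi(I)$, good intervals have left endpoint at most $z+W<\theta+L_1$. The maximal intervals of inner atoms in $X$ are good, so $X\subseteq M'$.

A maximal interval $I$ of an inner atom in $M'$ is a union of good intervals $I'$. If one of them has left endpoint at most $c$, then so does $I$. Otherwise $\varphi(l_I,r_{I'})\le\varphi(I')\le z+\pi(P)$ for all of them, because $\lambda\le1$. Taking the supremum over $I'$ shows that $I$ is good.

Now consider a rule of $\Gamma_C$ with head $A$ and head predicate $Q$. Let $K$ be an interval given by Lemma 2 for $M'$. Since $M'\subseteq M$, we have $K\subseteq M(A)$. Choose $i$ with $l_K=l_{I_i}+\alpha_i$.

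- Suppose $l_{I_i}\le c$, so that $l_K\le c+W$. If $r_K>z$, then $K$ lies in a good interval of $M(A)$ by Claim I. If $r_K\le z$, then $l_K\le c$ or $\varphi(K)\le r_K\le z$, so $K$ is good.
- Suppose $l_{I_i}>c$. Then $A_i$ is inner, say with predicate $P$, and $\varphi(I_i)\le z+\pi(P)$. Since $r_K\le r_{I_i}+\beta_i$ and $\lambda\ge0$, inequality (4) gives $\varphi(K)\le\varphi(I_i)+\varphi(\alpha_i,\beta_i)\le z+\pi(Q)$. So $K$ is good.

In both cases $K\subseteq M'(A)$. Hence $M'$ is a model.

**Claim III.** *The lemma holds for $\lambda=-\kappa<0$ whenever $L_1\ge(1+1/\kappa)d+W$, where $d=2W+(1+\kappa)(N+2)W$.*

In this case $C$ is linear. Apply Claim I with $z=\theta+d$, so that again $c\ge\theta$. Put $\varphi(I)=l_I-\kappa(r_I-l_I)$ for bounded $I$, and $\varphi(I)=-\infty$ for unbounded $I$. Then $\varphi(I)\le l_I$, and enlarging an interval does not increase $\varphi$. An interval $I$ of an inner atom with predicate $P$ is now good if

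$$l_I\le c\quad\text{and}\quad\varphi(I)\le\theta+W+\pi(P).$$

Good intervals start before $\theta+L_1$. The maximal intervals of inner atoms in $X$ are good. Every interval containing a good interval is good, so the maximal intervals of inner atoms in $M'$ are good as well.

Let $A$, $Q$ and $K$ be as in Claim II. All the intervals $I_i$ have left endpoint at most $c$, so $l_K\le c+W<z$. We first show

$$\varphi(K)\le\theta+W+\pi(Q). \tag{5}$$

We distinguish cases by the occurrences that attain the maximum and the minimum in Lemma 2.

- An outer occurrence determines $l_K$. Then $\varphi(K)\le l_K\le\theta+W$.
- An outer occurrence with $r_{I_i}\le\theta$ determines $r_K$. Then $\varphi(K)\le l_K\le r_K\le\theta+W$.
- An outer occurrence with $r_{I_i}=\sigma$ determines $r_K$. Then $r_K\ge\sigma-W\ge z+d/\kappa$, so $\varphi(K)\le z-d=\theta$.
- Otherwise, by linearity, a single inner occurrence determines both endpoints. Then $\varphi(K)=\varphi(I_i)+\varphi(\alpha_i,\beta_i)$, and (4) applies.

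This proves (5). If $l_K\le c$, then $K$ is good. If $l_K>c$, then $r_K>z$, since otherwise

$$\varphi(K)\ge z-(1+\kappa)(z-l_K)>z-(1+\kappa)(N+2)W=\theta+2W,$$

which contradicts (5). By Claim I and (5), the maximal interval of $M(A)$ containing $K$ is then good. So $K\subseteq M'(A)$ in both cases, and $M'$ is a model.

Finally, take for $L_1$ the least positive integer that meets the bounds of Claims II and III for all chosen pivots, in both directions of time. ∎

**Proof of Lemma 5.** Put $L_2=L_1+4(N+1)W$ and $L_3=(N+2)L_2$.

**Claim I.** *Under the hypotheses of Lemma 4, if $\sigma\ge\theta+2L_2$, then $\Gamma_C(X)$ is constant on $(\theta+L_2,\sigma-L_2)$.*

By Lemma 4, the state can only lose atoms from time $\theta+L_1$ on. Hence one of any $N+1$ consecutive closed intervals of length $4W$ in that region is calm. So there is a calm interval in $[\theta+L_1,\theta+L_2]$. There is another in $[\sigma-L_2,\sigma-L_1]$ if $\sigma$ is finite, and there are calm intervals arbitrarily far to the right if $\sigma=\infty$. Lemma 3 gives the claim.

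Claim I proves the lemma for $e'=\infty$, and its mirror image proves it for $e=-\infty$.

**Claim II.** *The lemma holds for finite $e$ and $e'$.*

Let $M=\Gamma_C(X)$. We may assume $e'-e>2L_3$. For $0\le j\le N+1$, let $G_j=(e+jL_2,\,e'-jL_2)$, and let $B_j$ be the set of atoms true in $M$ throughout $G_j$. These sets increase with $j$. Hence $B_j=B_{j+1}$ for some $j\le N$. Call this set $B$, and write $G_j=(\theta,\sigma)$.

Let $X_1$ agree with $M$ on $(-\infty,\theta]$, have state $B$ on $(\theta,\sigma)$, and be empty from $\sigma$ on. Then $M_1=\Gamma_C(X_1)$ is contained in $M$. By Claim I, it is constant on $G_{j+1}$. Its state there contains $B$ and is contained in $B_{j+1}$, so it equals $B$.

Symmetrically, let $X_2$ agree with $M$ on $[\sigma,\infty)$, have state $B$ on $(\theta,\sigma)$, and be empty up to $\theta$. Using the backward pivot, $M_2=\Gamma_C(X_2)$ also has state $B$ on $G_{j+1}$.

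Let $m$ be the midpoint of $G_{j+1}$. Let $M'$ follow $M_1$ up to $m$ and $M_2$ after $m$. As $G_{j+1}$ is longer than $2W$, the interpretation $M'$ agrees with $M_1$ up to $m+W$ and with $M_2$ from $m-W$ on. The rules of $\Gamma_C$ look no further than $W$, so $M'$ is a model of $\Gamma_C$. It contains $X$, because $X\subseteq M$ and the state of $X$ on $(e,e')$ is contained in $B$.

Hence $M\subseteq M'$. So $M$ has state $B$ throughout $G_{j+1}$, which contains $(e+L_3,e'-L_3)$. ∎

**Proof of Theorem 2.** Let $M=\Pi(D)$. We first treat the unbounded operators as additional data, and then remove the timestamps that this introduces.

A ground literal with an unbounded operator holds in $M$ on an upward or downward closed set. By Lemma 1, this set is empty, is $\mathbb Q$, or is a ray with a rational endpoint. Extend $D$ to a database $D^\circ$ that makes each fresh atom of $\Gamma$ true on the set of its literal. Let $E^\circ$ consist of $E$ and the at most $N$ new endpoints.

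**Claim I.** *$\Gamma(D^\circ)$ agrees with $M$ on the original atoms.*

Together with the new facts, $M$ is a model of $\Gamma$. So $\Gamma(D^\circ)\subseteq M$ on the original atoms. Thus, whenever an unbounded literal holds in $\Gamma(D^\circ)$, it holds in $M$, and its fresh atom is true. It follows that $\Gamma(D^\circ)$ is a model of $\Pi$, which gives the other inclusion.

Let $C_1,\dots,C_k$ be the components in topological order. Put $X_0=D^\circ$ and $X_i=\Gamma_{C_i}(X_{i-1})$. Then $X_k=\Gamma(D^\circ)$. If all components have forward pivots, $k$ applications of Lemma 5 with $e'=\infty$ prove the first statement.

Now let $\Pi$ be drift-free, and put $L_4=kL_3$. By $k$ applications of Lemma 5, $M$ is constant on $(e+L_4,e'-L_4)$ for all consecutive $e,e'\in E^\circ\cup\{\pm\infty\}$. Put $L=(N+1)(2L_4+6W)$, which is $O(N^3)$.

**Claim II.** *$M$ is constant on $(e+L,e'-L)$ for all consecutive $e,e'\in E\cup\{\pm\infty\}$.*

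We may assume $e'-e>2L$. Take an interval of length $L$ with rational endpoints between $e$ and $e'$, and cut it into $N+1$ equal pieces. One piece has no point of $E^\circ$ in its interior. The central part of length $4W$ of that piece is calm and lies in $(e,e')$.

Apply this to $[e,e+L]$ and $[e'-L,e']$, or to intervals arbitrarily far out if an end is infinite. The database $D$ is constant on $(e,e')$. Hence Lemma 3, applied to the grounding of $\Pi$, proves the claim and the second statement. ∎

### A.4 Proofs for Section 4.2

The map $g$ of a gadget is monotone and commutes with shifts of time. It also has a *radius* $R$: whether $t\in g(Y)$ depends only on $Y\cap[t-R,t+R]$. If $g$ realizes $(\alpha,\beta)$, we obtain two further properties.

- **Separation.** If the sets $Y_j$ have pairwise distance greater than $2R$, then $g(\bigcup_jY_j)=\bigcup_jg(Y_j)$. Indeed, each window of radius $R$ meets at most one $Y_j$, and $g(\emptyset)=\emptyset$.
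- **Containment.** If $Y\subseteq[l,r]$, then $g(Y)\subseteq[l+\alpha,r+\beta]$, where the latter set may be empty. This follows by comparing $Y$ with a long interval starting at $l$ and with a long interval ending at $r$.

**Proof of Lemma 6.** For $P\in C$, let $V_P$ be the set of pairs realized by gadgets at $P$. Write

$$(\alpha,\beta)\sqcup(\alpha',\beta')=(\min(\alpha,\alpha'),\max(\beta,\beta')),$$

$$(\alpha,\beta)\sqcap(\alpha',\beta')=(\max(\alpha,\alpha'),\min(\beta,\beta')).$$

**Claim I.** *$V_P$ contains the weight of every nonempty closed walk at $P$, and is closed under $+$ and $\sqcup$. If $C$ is nonlinear, there are pairs $u,u'$ such that $(v+u)\sqcap(v'+u')\in V_P$ for all $v,v'\in V_P$.*

To follow an edge, select an instance of its rule in which all other body occurrences have the argument $\mathbf 1$. Literals with unbounded operators then hold everywhere and can be ignored. By Lemma 2, the instance maps $\emptyset$ to $\emptyset$. It maps a bounded interval longer than $2W$ to an interval whose endpoints are moved by the label. This image is nonempty, because the body holds near the midpoint of the input.

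Chaining instances realizes the weights of walks, and chaining gadgets realizes sums. Two gadgets with the same input atom and the same output atom realize $\sqcup$, since their images of a long interval overlap.

If $C$ is nonlinear, take a rule that contributes two edges inside $C$. Feed the same input to gadgets for $v$ and $v'$. Continue from their outputs along walks to the two occurrences, apply the rule, and follow a walk from its head back to $P$. By Lemma 2, this realizes $(v+u)\sqcap(v'+u')$, where $u$ and $u'$ are the weights of the two closed walks through the rule.

**Claim II.** *Either $C$ has a cycle of weight $(p,p)$ with $p>0$, or some $V_P$ contains a growing $v$ and a shrinking $v'$ with $f(v)<f(v')$, where $f(\alpha,\beta)=\alpha/(\alpha-\beta)$.*

Assume that there is no such cycle. Then cycles with $\alpha=\beta$ impose no condition on a forward pivot. A growing cycle $v$ imposes $\lambda\le f(v)$, and a shrinking cycle $v'$ imposes $\lambda\ge f(v')$. The remaining conditions are $\lambda\le1$ and, if $C$ is nonlinear, $\lambda\ge0$. It suffices to consider the finitely many simple cycles. As there is no pivot, some lower bound exceeds some upper bound. This leaves three cases.

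- *There are a growing cycle $v$ and a shrinking cycle $v'$ with $f(v)<f(v')$.* Take $P$ on the first cycle. Walk to the second, go round it $k$ times, and return. The weight is $kv'$ plus a fixed pair. For large $k$ it is shrinking, and its $f$-value tends to $f(v')$.
- *There is a shrinking cycle $v'=(\alpha,\beta)$ with $f(v')>1$.* Then $\alpha>\beta>0$. Take $P$ on it. For large $k$, the pair $v'\sqcup kv'=(\alpha,k\beta)$ is growing and has a negative $f$-value.
- *$C$ is nonlinear and has a growing cycle $v=(\alpha,\beta)$ with $f(v)<0$.* Then $\beta>\alpha>0$. Take $P$ on it. As $k$ grows, the first coordinate of $(kv+u)\sqcap(v+u')$ tends to infinity and the second becomes constant. So this pair is eventually shrinking, and its $f$-value tends to $1$.

This proves Claim II. In its first alternative we are done by Claim I. In the second, write $v=(\alpha,\beta)$ and $v'=(\alpha',\beta')$, and put $\delta=\beta-\alpha>0$ and $\delta'=\alpha'-\beta'>0$. Both coordinates of $\delta'v+\delta v'$ equal $\delta\delta'(f(v')-f(v))$, which is positive. After clearing the denominators of $\delta$ and $\delta'$, this combination lies in $V_P$. ∎

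In the next two proofs, we fix the gadget $\tau$ at $P$ given by Lemma 6 and measure time in units of $p$. Thus $\tau$ realizes $(1,1)$. We write $\tau^n$ for a chain of $n$ copies.

**Proof of Theorem 3.** Let $R$ be a radius of $\tau$. Choose an integer $w\ge2R+4$ such that $\tau$ moves all bounded intervals of length at least $w$ as specified.

For $m\ge2$ and $0\le c<m$, the *ring* $(m,c)$ is the chain $\tau^{mw}$ with its input and output identified to one atom $H$, together with the fact $H@[cw,(c+1)w+1]$. Consider the intervals with endpoints

$$nw\quad\text{and}\quad(n+1)w+1,\qquad n=c,\ c+m,\ c+2m,\dots$$

By induction on $n$, the atom $H$ holds on the corresponding open intervals. It holds nowhere outside the corresponding closed intervals. Indeed, these have pairwise distance at least $w-1>2R$. By separation, applied to each copy of $\tau$, one trip round the ring maps their union into itself.

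Let $p_1,\dots,p_k$ be the first $k$ primes and let $T$ be their product. Let $D_k$ consist of the disjoint rings $(p_i,0)$. Its size is polynomial in $k$. In the ring $(p_i,0)$, the maximal intervals of $H$ start exactly at the nonnegative multiples of $p_iw$. Hence the model is not constant on any final ray, and each of its periods towards the future is a multiple of $Tw$. The ring $(2,0)$ alone contributes at least $T/2\ge2^{k-1}$ maximal intervals per period.

For hardness, take a 3-CNF formula with $k$ variables. Let $n\in\mathbb N$ encode the assignment in which the $i$-th variable is true if and only if $p_i$ divides $n$. By the Chinese remainder theorem, every assignment is encoded by some $n<T$.

Whether $n$ falsifies a clause depends only on $n$ modulo the product $m$ of the at most three primes of that clause. For each clause and each falsifying residue $c$, add a ring $(m,c)$. Connect the atom $H$ of every ring to a common atom $F$ by one more copy of $\tau$. This database can be built in polynomial time.

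Now $F$ holds on $(nw+1,(n+1)w+2)$ for every $n$ that falsifies the formula, and nowhere outside the closures of these intervals. If the formula is unsatisfiable, the intervals cover $[2,Tw+1]$. If some $n<T$ satisfies it, then $F$ is false at $nw+3$. So $F@[2,Tw+1]$ is entailed if and only if the formula is unsatisfiable. ∎

**Proof of Theorem 4.** Membership in PSPACE holds for all DatalogMTL programs [9]. For hardness, we simulate monotone Boolean networks. Such a network has an initial state and, for each node $i$, an update rule $x_i(j+1)=x_a(j)\wedge x_b(j)$ or $x_i(j+1)=x_a(j)\vee x_b(j)$.

**Claim I.** *Given a network, a node $i$ and a number $j$ in binary, it is PSPACE-hard to decide whether $x_i(j)=1$.*

This is standard. Take a deterministic polynomial-space machine whose halting configurations repeat, and encode its configurations by $n$ bits, one of which signals acceptance. One step is computed by a circuit of polynomial size. Carrying each bit together with its complement makes the circuit monotone, and constants can be written as $x\vee\bar x$ and $x\wedge\bar x$. Padding with gates $x\vee x$ makes it layered, say of depth $d$. Identify the output layer with the input layer. Start with the initial configuration on that layer and with $0$ elsewhere. After $d\cdot2^n$ updates, the acceptance bit gives the answer.

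**Claim II.** *There are gadgets $\gamma$ and $\eta$ at $P$ such that $\gamma$ realizes $(1,2)$ and $\eta$ realizes a shrinking pair of integers.*

We use Claim I from the proof of Lemma 6. First, $(1,2)=(1,1)\sqcup(2,2)$. If the component has a shrinking cycle, a closed walk at $P$ that goes round it often enough is shrinking. If the component is nonlinear, $((k,k)+u)\sqcap((1,1)+u')$ is shrinking for large $k$. In both cases, a suitable multiple has integer coordinates.

Let $\eta$ shorten intervals by $\delta\ge1$. Let $R$ be a common radius of $\tau,\gamma,\eta$, and let all three act as specified on bounded intervals of length at least $w_0$. Fix an integer $w\ge w_0+\delta+2$. A *pulse at $t$* is any interval with endpoints $t$ and $t+w$.

**Claim III.** *There are an integer $T>2w+2R$ and two acyclic gates, each with two inputs and built from $\tau,\gamma,\eta$, with the following property. If each input is empty or a pulse at $0$, the output is empty or a pulse at $T$, and the gates compute disjunction and conjunction, respectively.*

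For disjunction, connect each input to the output by $\tau^T$.

For conjunction, send the first input through $\tau$ and the second through $\tau^w$, into the same atom. This atom is empty if no input is present. It holds on an interval of length $w$ if exactly one is present. If both are present, it holds on a single interval with endpoints $1$ and $2w$.

Next apply $\eta$ exactly $k=\lfloor w/\delta\rfloor+1$ times, so that $w<k\delta\le w+\delta$. By containment, an interval of length $w$ disappears. The long interval survives, with length

$$2w-1-k\delta\ \ge\ w-1-\delta\ \ge\ w_0.$$

Applying $\gamma$ exactly $k\delta-w+1$ times restores the length $w$. The result is a pulse at some fixed integer $t_0$. Choose $T>\max(t_0,2w+2R)$ and append $\tau^{T-t_0}$. This proves Claim III.

Given a network, take an atom $P(i)$ for each node, and connect these atoms by fresh copies of the gates according to the update rules. Add $P(i)@[0,w]$ whenever $x_i(0)=1$. The gates depend only on $\Pi$, so the database can be built in polynomial time.

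By induction on $j$, the atom $P(i)$ holds on $(jT,jT+w)$ whenever $x_i(j)=1$.

For the converse, assign to $P(i)$ the union of the closed intervals $[jT,jT+w]$ with $x_i(j)=1$, and evaluate the internal atoms of the gates on these sets. At the input of each copy of $\tau$, $\gamma$ or $\eta$, the contribution of round $j$ lies in a fixed window of length at most $2w$, shifted by $jT$. These windows have distance greater than $2R$. By separation, different rounds do not interact. By Claim III, each gate therefore outputs a subset of the set assigned to its node. So we have defined a model of the program and the database, and it contains the minimum model.

Hence $P(i)$ is entailed at the time point $jT+w/2$ if and only if $x_i(j)=1$. ∎

### A.5 Proofs for Section 5

**Proof of Theorem 5.** Let $M=\Pi(D)$. By Lemma 1 and Theorem 2, all breakpoints of $M$ lie in $S$. So $M$ is constant on every cell.

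The inclusion $J\subseteq M$ is an invariant of the loop. Indeed, if a body holds in $J$ at a point of a cell, then the head holds in $M$ at that point, and hence on the whole cell. When the loop stops, $J$ is a model of $\Pi$ containing $D$. Thus $J=M$.

We have $|S|\le|E|^2(2Lq+1)$, and there are $2|S|+1$ cells. Every iteration adds a new pair of an atom and a cell, so there are at most $N(2|S|+1)$ iterations. In each iteration, every literal is evaluated on lists of intervals by the formulas in the proof of Lemma 2, and the results are intersected. This takes time polynomial in $|S|$, the input size and the size of the grounding.

For fixed $\Pi$, all these quantities are polynomial in the size of $D$. In general, the grounding, $N$ and $q$ are at most exponential in the input size. By Proposition 1, so are $W$, and $\kappa$ and $1/\kappa$ in the proof of Lemma 4. Hence $L$ and the running time are at most exponential.

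A fact $A@\varrho$ is entailed if and only if $\varrho\subseteq J(A)$, which gives the upper bounds. Plain Datalog programs are drift-free, since all their labels are $(0,0)$. The lower bounds are therefore inherited from Datalog, which is P-complete in data complexity and EXPTIME-complete in combined complexity [5]. ∎
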